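# Exact One-Bit Weight-Balancing Over Digraphs in Subquadratic Time via Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed weight-balancing over a fixed, strongly connected digraph with $N$ nodes. The agents are anonymous, know their degrees but not $N$, and broadcast one bit per iteration along the edge directions; local computation is not charged. In this setting, Lee, Michelusi, and Scutari obtained an imbalance of order $1/k$ after $k$ iterations. This paper proposes an algorithm, driven by a binary sequence common to all agents, that reaches their limit (up to scale) *exactly*. It does so within $O(N^2\log^5N)$ iterations for every sequence. For a random sequence, $O(N^{3/2}\log^5N)$ iterations suffice with probability at least $1-2^{-\sqrt N}$, however many edges the digraph has. We also show that this limit is forced on every algorithm that converges on all such digraphs for all values of its random bits. If the agents have private random bits and almost sure convergence is enough, a second algorithm finds balanced integer weights in $O(N\log N)$ expected iterations, which is optimal up to the logarithm. It also solves the average consensus problem at a geometric rate independent of the digraph.

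## I. Introduction

A weighted digraph is balanced when every node receives as much weight as it sends. Many protocols for averaging, optimization, and cooperative control need this property [3], [4]. Obtaining it is delicate when links are one-way and carry few bits, since an agent then has no direct feedback from the agents that hear it.

We ask how many iterations are needed to balance a digraph *exactly* with one-bit simplex broadcasts. Collecting the topology at every agent is expensive: a dense digraph takes $\Omega(N^2)$ bits to describe, and an agent with one in-neighbor receives one bit per iteration. We show that randomized algorithms can balance every strongly connected digraph polynomially faster than this.

### A. Related works

**Distributed weight-balancing:** The schemes in [3], [4] exchange real numbers, or integers whose size is not prescribed. Lee, Michelusi, and Scutari [1, Theorem III.2] gave the first one-bit simplex algorithm. It is deterministic, converges asymptotically, and has total imbalance $O(1/k)$. Their journal version [2] allows any prescribed number of bits and has the same rate. The dependence on $N$ is severe: the algorithm of [1] can need doubly exponential time to reach imbalance $1/2$ (Section III-B).

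**Anonymous networks and consensus:** Quotients of anonymous networks are classical [5], [6]. With unbounded messages and known out-degrees, they yield finite-time averaging over digraphs [7]; see [8] for optimal counting with leaders. With one-bit messages, [9] computes functions of the inputs in nearly cubic time over undirected dynamic networks with a leader or a linear size bound. Quantized consensus over unbalanced digraphs is treated in [1], [2], [10].

**Linear systems:** Our first algorithm computes the kernel of a directed Laplacian by $p$-adic lifting, a method due to Dixon [11]. Eberly et al. [12] gave a centralized version that uses about $N^{3/2}$ matrix-vector products, together with dense operations on whole vectors. The distributed Laplacian solver of [13] spends $N^{o(1)}(\sqrt N+D)$ rounds per digit on undirected duplex networks of diameter $D$. Here the links are simplex, $D$ may be of order $N$, and the answer may have order $N$ digits or more.

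### B. Summary of the main contribution

The main result, Theorem III.2, replaces asymptotic convergence by exact convergence in polynomial time. Its algorithm uses a common binary sequence, called the *seed*. Any fixed seed gives a deterministic algorithm in the model of [1] that settles in $O(N^2\log^5N)$ iterations. A random seed gives $O(N^{3/2}\log^5N)$, with high probability and in expectation.

The seed serves only to name the classes of indistinguishable agents. The rest is a deterministic linear solver, which is the technical contribution of the paper:

1. We construct $2\sqrt N$ (up to a constant factor) decompositions of the digraph into a small boundary and strongly connected clusters. Each cluster has routing trees to and from a *hub*. All these trees together load each node by only $O(N\log N)$.
2. The hub is a node of largest in-degree within its cluster. This gives it enough incoming bandwidth to learn the matrix of the cluster, however dense the cluster is.
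3. Half of the decompositions are each assigned a prime. The kernel is lifted modulo powers of all these primes at once, by a rule that remains valid when a prime divides the relevant determinant.

Proposition III.9 explains why a linear system has to be solved: convergence for *all* values of the random bits determines the weights up to scale. With private random bits and only almost sure convergence, this constraint disappears. A simple tree construction then takes $O(N\log N)$ expected iterations, against a lower bound of $\Omega(N)$ (Theorem IV.1 and Proposition IV.2).

Both subquadratic bounds use randomness. All bounds count communication only, and the local computations are much heavier than those of [1].

Section II gives the model and three communication primitives. Section III contains the main theorem, Section IV treats private randomness and consensus, and Section V concludes.

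## II. Notation and Background

### A. Notation

Logarithms are in base two, and all constants in $O(\cdot)$ are absolute. The submatrix of $\mathbf L$ with rows $U$ and columns $U'$ is $\mathbf L_{UU'}$. We use the following Chernoff bound: if $X$ is a sum of independent variables with values in $[0,1]$, then
$$\mathbb P(X\ge t)\le 2^{-t}\qquad\text{for all }t\ge 6\,\mathbb E[X].\tag{1}$$

### B. Basic graph-related definitions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected digraph with $N\ge2$ nodes and no self-loops. Node $i$ has in-neighbors $\mathcal N_i^-$, out-neighbors $\mathcal N_i^+$, and degrees $d_i^\pm=|\mathcal N_i^\pm|$. Agent $i$ controls the weights $a_{ij}(k)$ of its incoming edges $(j,i)$. These form the matrix $\mathbf A(k)$.

In each synchronous iteration, every agent broadcasts one bit to its out-neighbors. It knows $d_i^+$ and can tell its incoming edges apart. It has no identifier and no bound on $N$.

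**Definition II.1 (Imbalance and settling time).** The imbalance of node $i$ is
$$\epsilon_i=\Big|\sum_{j\in\mathcal N_i^-}a_{ij}-\sum_{j\in\mathcal N_i^+}a_{ji}\Big|.$$
The weights are *balanced* if $\boldsymbol\epsilon=\mathbf 0$. The *settling time* $T$ is the first iteration from which $\mathbf A(k)$ is constant and balanced.

Weights of the form $a_{ij}=w_j$ are balanced if and only if
$$d_i^+w_i=\sum_{j\in\mathcal N_i^-}w_j,\qquad i\in\mathcal V.\tag{2}$$
Equation (2) says that $(d_i^+w_i)_i$ is stationary for the random walk on $\mathcal G$. Its solutions are therefore the multiples of one positive vector $\boldsymbol\pi$. The algorithm of [1] keeps $a_{ij}$ independent of $i$, so its limit has this form.

### C. Communication primitives

Here the network is strongly connected and has at most $n$ nodes, where $n$ is known. An object is *public* if all nodes know it. A *word* has $O(\log n)$ bits, with one value reserved for silence. A *slot* is the time needed to broadcast a word. The next three lemmas adapt known techniques: flooding [14], pipelined shortest paths [15], [16], and random delays [17], [18].

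**Lemma II.2 (Publishing).** Suppose the nodes hold at most $s$ distinct strings of $B$ bits, with $s$ and $B$ public. Then the set of strings can be made public in $(s+n)(B+1)$ iterations.

*Proof.* In each step, every node sends the smallest string that it knows and has not yet sent, if there is one. Fix a string $x$ and a node $v$ at distance $d$ from a holder of $x$. We claim that after step $d+r$, node $v$ has sent $x$ or at least $r$ strings.

Use induction on $d+r$; the case $r=0$ is trivial. The only case to check is that, before this step, $v$ has sent exactly $r-1$ strings, none equal to $x$. Either $v$ holds $x$, or its predecessor on a shortest path has already sent $x$ or $r$ strings. So $v$ has another string to send. Taking $r=s$ proves the lemma. ∎

Given positive integer node lengths $\ell(v)$, the length of a path is the sum over its nodes, endpoints included. We write $\ell(U)=\sum_{v\in U}\ell(v)$.

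**Lemma II.3 (Trees).** Suppose the nodes have distinct names in $\{1,\dots,n\}$. Let a node set $U$ and its lengths be public, with $\ell(U)\le W\le n^{O(1)}$. In $O(W+n)$ slots, one can make public the strongly connected components of the subgraph induced by $U$, in topological order. Given a public root in each component, $O(n)$ more slots make public its shortest-path trees to and from the root.

*Proof.* Each $v\in U$ simulates a directed path of $\ell(v)$ virtual nodes, the first of which is a source. Every virtual node keeps a lexicographically sorted list of pairs (best known distance, source). In slot $t$ it sends the pair $(d,s)$ in position $r$ with $d+r=t$, if there is one. There is at most one, since $d+r$ increases along the list.

We claim that a correct pair $(d,s)$, of rank $r$ in the correct list, is present before slot $d+r$ and is sent in that slot. Use induction on $d+r$. If $d>0$, the pair $(d-1,s)$ has rank at most $r$ at a predecessor on a shortest path, because every smaller pair there yields a smaller pair here. Hence it arrives in time. The $r-1$ smaller correct pairs are also present, and distances are never underestimated. So $(d,s)$ is in position $r$, which proves the claim.

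After $W+n$ slots, each node thus knows its ancestors in $U$, itself included, and publishes their number. Its component consists of its ancestors with the same number, and it publishes the smallest name among them. Sorting by the number of ancestors gives a topological order.

Let each pair also carry the name of the second real node on the path that it followed. A root then knows the next hop of a shortest path to it from each node of its component. Each node also knows its predecessor on a shortest path from the root. These $O(n)$ pointers are published, with all ties broken by name. ∎

**Lemma II.4 (Scheduling).** Consider protocols that do not depend on one another. Suppose each has a public timetable of at most $\Lambda\le n^{O(1)}$ slots, which says when each node sends a word. If every node sends at most $\Lambda$ words in total, all the protocols can be run in $O(\Lambda\log n)$ slots.

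*Proof.* Delay each protocol independently and uniformly by $1,\dots,\Lambda$ slots. The expected number of words due from a given node in a given slot is at most one. By (1) and a union bound, some choice of delays makes all these numbers $O(\log n)$. Every node computes the first such choice, and each slot is expanded into $O(\log n)$ slots. ∎

## III. Distributed One-Bit Weight-Balancing

The algorithm tries increasing guesses $n$ of the network size. For each guess, put
$$K=\sqrt n,\qquad H=(2n)^n.$$
A *naming* is a map from $\mathcal V$ onto $\{1,\dots,\nu\}$, with $\nu$ public and each agent knowing its own name. It is *equitable* if agents with the same name have the same out-degree and, for every $j$, the same number of in-neighbors named $j$.

---

**Algorithm 1: Exact One-Bit Weight-Balancing**

**Initialization:** $w_i=1$, and $a_{ij}=1$ for $j\in\mathcal N_i^-$.

For $n=16,16^2,\dots$, make two passes through the following steps.

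- `(S.1)` Agent $i$ raises an alarm if (2) fails at $i$. Alarms are flooded for $n$ iterations.
- `(S.2)` Compute a naming, by Lemma III.4(i) in the first pass and by Lemma III.4(ii) in the second.
- `(S.3)` Run the solver of Proposition III.3.
- `(S.4)` If agent $i$ raised or heard an alarm, and the solver returned a ratio $\theta_i$ of two integers in $[1,H]$, it sets $w_i=H\theta_i$. Every agent then broadcasts $w_i$ and sets $a_{ij}=w_j$ for $j\in\mathcal N_i^-$.

---

Each step has a fixed duration that depends only on $n$, given by the bounds below. If the guess is too small or the naming is wrong, an agent may be unable to follow an instruction or to finish in time. It then stays silent until `(S.4)` and has no solver output.

**Assumption III.1.** The agents share an infinite binary sequence $\omega$, the seed.

Agreement on the seed replaces agreement on the step-size sequence in [1].

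**Theorem III.2.** *Let $\mathcal G$ be a strongly connected digraph, and let $\{\mathbf A(k)\}$ be generated by Algorithm 1 under Assumption III.1. Then the following hold.*

`(a) Finite convergence:` *For every seed, $T=O(N^2\log^5N)$. For $k\ge T$, we have $\boldsymbol\epsilon(k)=\mathbf 0$ and $a_{ij}(k)=w_j\ge1$ on all edges, where $\mathbf w$ is a multiple of $\boldsymbol\pi$.*

`(b) Convergence time:` *If the seed consists of independent fair bits, drawn independently of $\mathcal G$, then*
$$T=O(N^{3/2}\log^5N)$$
*with probability at least $1-2^{-\sqrt N}$, and in expectation.*

The core of the proof is the following statement.

**Proposition III.3.** *Given $n\ge N$ and an equitable naming, a deterministic protocol of $O(n^{3/2}\log^5n)$ iterations gives every agent $i$ the number $\pi_i/\pi_1$, as a ratio of integers in $[1,H]$. Here $\pi_1$ is the common value of $\boldsymbol\pi$ at the agents named $1$.*

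Distinct names are always equitable. So, in networks with $O(\log N)$-bit identifiers, the proposition computes $\boldsymbol\pi$ without any randomness.

### A. Proof of Theorem III.2

Step 1 constructs the namings. Steps 2–5 prove Proposition III.3. The theorem is deduced at the end.

**Step 1: Naming.** Both procedures implement color refinement. Hashing the colors is a standard device; see, e.g., [19].

**Lemma III.4.** In $O(n^{3/2}\log n)$ iterations, an equitable naming can be computed:

(i) from a random seed, with probability at least $1-2^{-K}$, if $N\le n$;

(ii) deterministically, if $N\le n^{3/4}$.

*Proof.* (i) Work in the field with $2^Kn^4$ elements. Let $c_i(0)$ encode $d_i^+$. For $t=0,\dots,n-1$, the agents broadcast $c_i(t)$, read new field elements $\alpha_t,\beta_t$ from the seed, and set
$$c_i(t+1)=\beta_tc_i(t)+\prod_{j\in\mathcal N_i^-}\big(\alpha_t-c_j(t)\big).$$
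Suppose two agents differ in their own values or in the multisets that they receive. Their new values then differ by a nonzero polynomial in $(\alpha_t,\beta_t)$ of degree at most $n$. By the Schwartz–Zippel lemma, it vanishes with probability at most $2^{-K}n^{-3}$. Hence, with probability at least $1-2^{-K}$, no such coincidence occurs for any pair or any $t$.

In that case, each partition by values refines the previous one. Within $n$ steps some partition repeats. That partition is equitable and does not change again. The agents publish the values $c_i(n)$ and take their ranks as names. The cost is $O(n(K+\log n))$ iterations.

(ii) Start from the partition by out-degree. Keep a public queue in which every set is placed when it first becomes a class. To process a set, its members broadcast $1$ and the other agents broadcast $0$. Each agent then publishes the pair (name, number of ones received) and takes the rank of this pair as its new name.

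The queued sets form a laminar family, so there are fewer than $2N$ of them. When the queue is empty, every final class has been processed, so the naming is equitable. By Lemma II.2 with size bound $n^{3/4}$, each set costs $O(n^{3/4}\log n)$ iterations. ∎

**Step 2: The quotient system.** From now on, $n\ge N$ and the naming is equitable. The agents broadcast their names. Let $\mu_{ij}$ be the number of in-neighbors named $j$ of an agent named $i$. Let $\mathcal Q$ be the digraph on the names with an edge $(j,i)$ whenever $j\ne i$ and $\mu_{ij}>0$. It is strongly connected.

Any protocol on $\mathcal Q$ runs on $\mathcal G$ at the same speed. Each agent plays the node of its name, and by induction agents with equal names send equal bits. In Steps 2–5, "node" means a node of $\mathcal Q$.

Let $\mathbf D$ be the diagonal matrix of the out-degrees in $\mathcal G$, indexed by names, and put $\mathbf L=\mathbf D-(\mu_{ij})$. Node $i$ knows row $i$ of $\mathbf L$.

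The irreducible matrix $\mathbf D^{-1}(\mu_{ij})$ has a positive Perron vector. Lift this vector to $\mathcal G$ and sum the eigenvalue equations, multiplied by $d_i^+$, over all agents. This shows that the Perron eigenvalue is $1$, and that the lifted vector is a multiple of $\boldsymbol\pi$. By the Perron–Frobenius theorem, every proper principal submatrix of $\mathbf D^{-1}(\mu_{ij})$ has spectral radius below $1$. Hence every proper principal minor of $\mathbf L$ is positive.

Let $\mathbf L_0$ be $\mathbf L$ without row and column $1$, and let $\delta=\det\mathbf L_0$. Empty determinants equal $1$. Scale the kernel vector $\boldsymbol\xi$ of $\mathbf L$ so that $\xi_1=\delta$. By Cramer's rule, its entries are minors of $\mathbf L$, up to sign. The rows of $\mathbf L$ have $1$-norm at most $2n$, so
$$\xi_i\in\{1,\dots,H\}\quad\text{for all }i.\tag{3}$$
Node $i$ has to compute $\xi_i/\delta$.

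**Step 3: Decompositions with small total load.** A *frame* consists of:

- a *boundary* $Y$, which is a set of nodes containing node $1$;
- the strongly connected components of $\mathcal Q-Y$, called *clusters*;
- in each cluster, a *hub*, which is a node with the most in-neighbors inside that cluster;
- in each cluster, a spanning in-tree and a spanning out-tree rooted at the hub.

Each node outside $Y$ thus has two *tree paths*, one to its hub and one from it. The *load* $\lambda(v)$ is the number of tree paths containing $v$, summed over the frames.

**Lemma III.5.** In $O(n^{3/2}\log^3n)$ slots, one can make public $2K$ frames whose boundaries form a nondecreasing chain, such that
$$|Y|=O(K\log^2n)\ \text{ in every frame},\qquad \lambda(v)=O(n\log n)\ \text{ for every }v.$$

The proof combines exponential lengths, as in online routing [20], with region growing [21]. Charging cuts to their smaller side is familiar from directed expander decompositions [22].

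*Proof.* Start with $Y=\{1\}$ and $\lambda\equiv0$. Define
$$\ell(v)=\big\lceil2^{\lambda(v)/(2n)}\big\rceil,\qquad \rho=10K\log n.$$
Repeat the following operations until $2K$ frames have been recorded.

1. Add to $Y$ every node with $\ell(v)>K$.
2. Compute the clusters, publish the in-degrees within them, choose the hubs, and compute shortest-path trees for $\ell$ (Lemma II.3).
3. If all tree paths have length at most $\rho$, record the frame and update $\lambda$. Otherwise, add to $Y$ the cut constructed next.

*The cut.* Suppose a path from the hub of a cluster $C$ is too long. (For a path to the hub, reverse all edges in this argument.) Let $d(v)$ be the length of the tree path from the hub to $v\in C$, and let $R=\max_vd(v)>\rho$. For $1\le r\le R$, partition $C$ into
$$U_r^-=\{v:d(v)<r\},\qquad Z_r=\{v:d(v)-\ell(v)<r\le d(v)\},\qquad U_r^+=\{v:r\le d(v)-\ell(v)\}.$$
These sets are public. Each $Z_r$ is nonempty, because it meets a tree path of length $R$. Every edge $(u,v)$ in $C$ satisfies $d(v)-\ell(v)\le d(u)$, so no edge goes from $U_r^-$ to $U_r^+$.

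Put $V_r^-=\sum_{s<r}|Z_s|$ and $V_r^+=\sum_{s>r}|Z_s|$. Note that $\sum_s|Z_s|=\ell(C)\le n^2$. If $r\ge2$ and $2K|Z_r|>V_r^-$, then $V_{r+1}^->(1+\frac1{2K})V_r^-$ and $V_r^-\ge1$. Since $(1+\frac1{2K})^{2K}\ge2$, at most $1+4K\log n$ indices satisfy $2K|Z_r|>V_r^-$. The same count holds for $V_r^+$. As $R>\rho\ge2+8K\log n$, some $r$ satisfies $2K|Z_r|\le\min\{V_r^-,V_r^+\}$.

All lengths in $C$ are at most $K$, so $V_r^\pm\le\ell(U_r^\pm)+K|Z_r|$. For this $r$, therefore,
$$1\le|Z_r|\le\frac1K\min\{\ell(U_r^-),\ell(U_r^+)\}.\tag{4}$$
The cut is the first such $Z_r$. Every later cluster inside $C$ lies within $U_r^-$ or within $U_r^+$.

*Loads.* A frame has at most $2n$ tree paths. It adds to $\lambda(v)$ only if $\ell(v)\le K$. Hence $\lambda(v)\le2n(1+\log K)$.

*Total length.* Suppose a recorded frame adds $\lambda'(v)\le 2n$ to $\lambda(v)$. Since $2^x\le1+x$ on $[0,1]$, the sum $\sum_v2^{\lambda(v)/(2n)}$ grows by at most
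$$\frac1{2n}\sum_v\ell(v)\lambda'(v)\le\rho.$$
The inequality holds because the sum is the total length of the tree paths of the frame. So the total length of all nodes never exceeds $W=2n+2K\rho=O(n\log n)$.

*Boundary.* Lengths never decrease, so operation 1 adds at most $W/K$ nodes overall. For each cut, charge $\ell(v)/K$ to every node $v$ in whichever of $U_r^-,U_r^+$ has fewer nodes. By (4), the charges cover $|Z_r|$. A node is charged at most $\log n$ times, because its cluster at least halves each time. Thus $|Y|\le1+W(1+\log n)/K=O(K\log^2n)$.

Each repetition records a frame or enlarges $Y$. There are therefore $O(K\log^2n)$ repetitions, each taking $O(W)$ slots. ∎

**Step 4: Solving $K$ interior systems at once.** Call the first $K$ frames *transport frames* and the last $K$ *solving frames*.

**Lemma III.6.** In $O(n^{3/2}\log^4n)$ slots, the hub of every cluster $C$ of every solving frame learns $\mathbf L_{CC}$.

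*Proof.* Call the clusters of frame $K$ *regions*. Since the boundaries are nested, each solving cluster lies in a region, and each region lies in one cluster of every transport frame.

Publish the diagonal of $\mathbf L$. For each solving cluster, also publish the in-neighbors of its hub inside it. This takes $O(Kn)$ words and settles the singleton clusters. Any other solving cluster has a *scale*: the power of two $\Delta$ such that its hub has at least $\Delta$ and fewer than $2\Delta$ in-neighbors inside it. We treat the $O(\log n)$ scales one after another.

*Packets.* Fix $\Delta$. Every node $i$ of a region prepares $2\Delta$ one-word packets. It takes the first solving frame, if any, in which it belongs to a cluster and has fewer than $2\Delta$ in-neighbors in that cluster. It writes $(i,j,\mu_{ij})$ in one packet for each such in-neighbor $j$, and leaves the other packets blank.

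Let $C$ have scale $\Delta$. By the choice of the hub, every $i\in C$ has fewer than $2\Delta$ in-neighbors in $C$. Clusters only shrink, so the packets of $i$ contain all nonzero off-diagonal entries of row $i$ of $\mathbf L_{CC}$. It is therefore enough that the hub of $C$ hears every packet of its region.

*Routes.* For each packet independently, choose a uniform transport frame. Also declare each node of the packet's region a *relay*, independently with probability $\eta=\min\{1,5\log n/\Delta\}$. In the chosen frame, the packet travels up the in-tree to the hub, and then down the union of the tree paths to its relays. Each node on either leg, relays included, broadcasts it once on that leg. A route takes at most $2n$ slots.

Fix a packet and a cluster of scale $\Delta$ in its region. The probability that none of the published in-neighbors of the hub is a relay is at most $(1-\eta)^\Delta\le n^{-5}$. There are at most $2n^2\cdot Kn$ such pairs. So all required deliveries occur with probability greater than $1/2$.

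Each node has $2\Delta$ packets, and there are at most $2\Delta n$ packets in all. The expected number of words sent by a node $v$, on upward and downward legs together, is therefore at most
$$2\Delta\,\frac{\lambda(v)}K+2\Delta n\,\eta\,\frac{\lambda(v)}K=O(n^{3/2}\log^2n).\tag{5}$$
The density $\Delta$ cancels in the second term. Packets contribute independently, and each contributes at most two words. By (1), a constant multiple of the bound (5) holds at all nodes with probability greater than $1/2$.

Some choice of routes thus has both properties. They depend only on public data, so all nodes can compute the first such choice. Lemma II.4 runs these routes in $O(n^{3/2}\log^3n)$ slots. ∎

Let $Y_q$ be the boundary of the $q$th solving frame, and let $I_q$ be its complement. The matrix $\mathbf L_{I_qI_q}$ is block triangular, with the matrices $\mathbf L_{CC}$ on its diagonal. Each hub publishes $\det\mathbf L_{CC}\le(2n)^{|C|}$, which takes $O(Kn)$ words in all.

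The integers $\det\mathbf L_{I_qI_q}\in[1,H]$ are now public, and each has at most $\log H$ prime factors. The nodes greedily choose distinct primes $p_1,\dots,p_K$ with
$$p_q\nmid\det\mathbf L_{I_qI_q}.\tag{6}$$
These are among the first $K+\log H$ primes, so each fits in a word.

**Lemma III.7.** Suppose that, for each $q$, every node $i\in I_q$ holds an integer $r_i^q$. In $O(n\log^2n)$ slots, the $K$ systems
$$\mathbf L_{I_qI_q}\mathbf z^q\equiv\mathbf r^q\pmod{p_q},\qquad q=1,\dots,K,$$
can all be solved, with each $z_i^q\in\{0,\dots,p_q-1\}$ known to $i$ and its out-neighbors.

*Proof.* For system $q$, process the clusters of solving frame $q$ in topological order. Each node $i\in C$ subtracts from $r_i^q$ the terms $L_{ij}z_j^q$ from earlier clusters. It sends the result modulo $p_q$ up the in-tree. The hub inverts $\mathbf L_{CC}$ modulo $p_q$, which is possible by (6). It sends each $z_i^q$ down the out-tree to node $i$, which broadcasts it.

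Number the nodes of $C$. The word of the $t$th node passes depth $h$ in slot $|C|+t-h$ on the way up, and in slot $2|C|+t+h$ on the way down. No two words meet, so the whole system takes at most $4n$ slots. Over all $K$ systems, node $v$ sends at most $\lambda(v)=O(n\log n)$ words. Apply Lemma II.4. ∎

**Step 5: Lifting to the exact kernel.** Fix $q$, and write $p,Y,I$ for $p_q,Y_q,I_q$. Let $\kappa_p$ be the exponent of $p$ in $\delta$. The nodes do not know $\delta$, and $\kappa_p$ may be positive, so Dixon's iteration [11] cannot be applied directly. We use instead a pivoting rule modeled on order bases [23].

For each $s\in Y$, the nodes maintain a vector $\mathbf x^s\in\mathbb Z^\nu$ and an integer $e_s\ge0$, with three properties.

- **(P1)** The matrix $\mathbf X$ with columns $\mathbf x_Y^s$ has determinant $1$.
- **(P2)** $\mathbf L\mathbf x^s\equiv\mathbf 0\pmod{p^{e_s}}$ and $(\mathbf L\mathbf x^s)_I\equiv\mathbf 0\pmod{p^{e_s+1}}$.
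- **(P3)** The matrix $\mathbf X$, the exponents, and the residues $\mathbf g^s=p^{-e_s}(\mathbf L\mathbf x^s)_Y\bmod p$ are public. Each node knows the entries of $\mathbf x^s$ at itself and at its in-neighbors.

By (P3), node $i$ can evaluate $(\mathbf L\mathbf x^s)_i$. If $\mathbf x^s$ satisfies the first congruence of (P2), we can *repair* it as follows. Solve
$$\mathbf L_{II}\mathbf z\equiv-p^{-e_s}(\mathbf L\mathbf x^s)_I\pmod p,$$
add $p^{e_s}\mathbf z$ to $\mathbf x_I^s$, and publish $\mathbf g^s$. This establishes (P2) and (P3) for $s$, and leaves $\mathbf X$ unchanged.

Initially, $\mathbf x^s$ is the $s$th unit vector and $e_s=0$. Each of these vectors is repaired once.

**Lemma III.8.** Under (P1) and (P2), the vectors $\mathbf g^s$ are linearly dependent modulo $p$, and
$$\max_se_s\ge\sum_se_s-\kappa_p.$$

*Proof.* Work in the ring of rationals whose denominators are prime to $p$. By (6), this ring contains the entries of the Schur complement
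$$\mathbf S=\mathbf L_{YY}-\mathbf L_{YI}\mathbf L_{II}^{-1}\mathbf L_{IY}.$$
For every $\mathbf x$, we have $\mathbf S\mathbf x_Y=(\mathbf L\mathbf x)_Y-\mathbf L_{YI}\mathbf L_{II}^{-1}(\mathbf L\mathbf x)_I$. By (P2), column $s$ of $\mathbf S\mathbf X$ is thus $p^{e_s}$ times a vector congruent to $\mathbf g^s$ modulo $p$. Since $\det\mathbf S=\det\mathbf L/\det\mathbf L_{II}=0$, the residues are dependent.

Every minor of $\mathbf S\mathbf X$ of order $|Y|-1$ is divisible by $p^{\sum_se_s-\max_se_s}$. By (P1), $\mathbf X^{-1}$ is an integer matrix, so the Cauchy–Binet formula gives the same divisibility for $\mathbf S$. The minor of $\mathbf S$ that omits row and column $1$ equals $\delta/\det\mathbf L_{II}$. Its $p$-adic valuation is $\kappa_p$. ∎

A *lifting step* goes as follows. Take the first nontrivial relation $\sum_sc_s\mathbf g^s\equiv\mathbf 0\pmod p$. Among the indices with $c_s\ne0$, let $t$ have the largest exponent. Rescale the relation so that $c_t=1$, with all $c_s\in\{0,\dots,p-1\}$. Set
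$$\mathbf x^t\leftarrow\sum_{s:\,c_s\ne0}c_s\,p^{e_t-e_s}\mathbf x^s.$$
This preserves (P1). By (P2) and the relation, the new vector satisfies $\mathbf L\mathbf x^t\equiv\mathbf 0\pmod{p^{e_t+1}}$. Increase $e_t$ by one and repair $\mathbf x^t$.

Perform $J=\lfloor4\log H/K\rfloor+1=O(K\log n)$ lifting steps, so that $\sum_se_s=J$. Let $\mathbf x$ be a maintained vector with the largest exponent $e$. By Lemma III.8, $e\ge J-\kappa_p$.

The vector $\mathbf u=\delta\mathbf x-x_1\boldsymbol\xi$ has $u_1=0$ and $\mathbf L\mathbf u=\delta\mathbf L\mathbf x$. Delete the first equation, multiply by the adjugate of $\mathbf L_0$, and divide by $\delta$. This shows that $\mathbf u\equiv\mathbf 0\pmod{p^e}$, that is,
$$\delta x_i\equiv\xi_ix_1\pmod{p^e}\qquad\text{for all }i.\tag{7}$$
By (P1), some $x_i$ is prime to $p$. If $e>\kappa_p$, then (7) at that index shows that $x_1$ has $p$-adic valuation at most $\kappa_p$.

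*Reconstruction.* For each prime, node $i$ knows $x_i$, and $x_1$ and $e$ are public. It searches for integers $\alpha,\beta\in[1,H]$ such that $\beta x_i\equiv\alpha x_1\pmod{p^e}$ holds for all $K$ primes. By (3) and (7), the pair $(\xi_i,\delta)$ is a solution.

For any solution, (7) gives $(\alpha\delta-\beta\xi_i)x_1\equiv0\pmod{p^e}$. If $J>2\kappa_p$, then $e>\kappa_p$, so $p^{J-2\kappa_p}$ divides $\alpha\delta-\beta\xi_i$. This integer is therefore divisible by
$$\prod_{p\in\{p_1,\dots,p_K\}}p^{\max\{0,J-2\kappa_p\}}\ \ge\ \frac{2^{JK}}{\delta^2}\ >\ H^2.$$
Its absolute value is less than $H^2$, so it is zero. Hence $\alpha/\beta=\xi_i/\delta$.

*Cost.* Each prime needs $|Y|+J=O(K\log^2n)$ repairs. We perform one repair for every prime simultaneously. The solves take $O(n\log^2n)$ slots by Lemma III.7. Publishing the $\sum_q|Y_q|=O(n\log^2n)$ residues takes the same order of time. Step 5 thus uses $O(n^{3/2}\log^4n)$ slots.

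Adding the costs of Lemmas III.5 and III.6, and counting $O(\log n)$ iterations per slot, proves Proposition III.3. ∎

**Proof of statement (a).** The passes up to guess $n$ take $O(n^{3/2}\log^5n)$ iterations in total. At every test `(S.1)`, we have $a_{ij}=w_j\ge1$.

Consider a pass with $n\ge N$ and an equitable naming. If (2) already holds everywhere, no weight changes. Otherwise all agents hear the alarm and set $w_i=H\pi_i/\pi_1$. In both cases (2) holds after the pass, and no alarm is ever raised again.

By Lemma III.4(ii), such a pass occurs at the first $n$ with $n^{3/4}\ge N$, whatever the seed. For this guess, $n^{3/2}\le64N^2$.

**Proof of statement (b).** The first guess $n\ge N$ satisfies $n<16N$. By Lemma III.4(i), its first pass has an equitable naming with probability at least $1-2^{-\sqrt N}$. On the remaining event, statement (a) applies, and it contributes $O(2^{-\sqrt N}N^2\log^5N)=O(1)$ to $\mathbb E[T]$. ∎

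### B. The limit is forced

The next argument is an instance of the lifting technique of [5], [6].

**Proposition III.9.** *Consider an anonymous broadcast algorithm that has no knowledge of $N$, with messages of any length. Suppose its weights converge to a balanced limit on every strongly connected digraph, for every value of its common and private random bits. Then the limit always has the form $a_{ij}=w_j$, with $\mathbf w$ a multiple of $\boldsymbol\pi$.*

*Proof.* Fix $\mathcal G$, the random bits, and a node $j$ with two out-neighbors $u\ne v$. Take two copies of $\mathcal G$, and mark the second by primes. Replace the edges $(j,v)$ and $(j',u')$ by $(j',v)$ and $(j,u')$.

All degrees are unchanged, and the lift of $\boldsymbol\pi$ still solves (2). The new digraph therefore has positive balanced weights, so the weak component containing $j$ is strongly connected.

Run the algorithm on this component, giving each node the random bits and the ordering of incoming edges of its original. By induction, every node behaves as its original does in $\mathcal G$. In the limit, node $j$ has the same in-flow as in $\mathcal G$, while its out-flow changes by $a_{uj}-a_{vj}$. Both limits are balanced, so $a_{uj}=a_{vj}$. Equation (2) now gives the claim. ∎

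The forced weights can be very uneven. Take $N\ge3$, with the edges $(i,i+1)$ for $i<N$ and $(i,1)$ for $i>1$. If all $w_i\ge1$ and $\|\boldsymbol\epsilon\|_1\le\frac12$, then
$$w_{i-1}-\tfrac12\ge2\big(w_i-\tfrac12\big)\qquad\text{for }2\le i<N,$$
so $w_1\ge2^{N-3}$. The step-sizes of [1] keep all weights in $[1,\,2+\log(k+1)]$ at iteration $k$. That algorithm thus needs $k+1\ge2^{2^{N-3}-2}$ to reach imbalance $1/2$ on this digraph.

## IV. Weight-Balancing and Average Consensus With Private Randomness

Suppose now that each agent has its own infinite string of independent fair bits. Independent strings differ almost surely, so an algorithm that need only converge almost surely escapes Proposition III.9. The primitives of Section II are then sufficient.

Each agent also holds a value $y_i(0)\in\mathbb R$, and $\bar y(0)$ denotes the average of these values. No range for them needs to be known.

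---

**Algorithm 2: One-Bit Weight-Balancing and Average Consensus**

**Initialization:** $a_{ij}=1$ for $j\in\mathcal N_i^-$.

For $n=16,16^2,\dots$, with $B=n\log n$:

- `(S.1)` Each agent publishes the first $4\log n$ bits of its string, and takes their lexicographic rank as its name.
- `(S.2)` Publish spanning trees to and from node $1$ (Lemma II.3 with unit lengths), and the numbers $b_v=d_v^--d_v^+$.
- `(S.3)` Compute new weights, starting from $1$ on every edge. For each $v$ with $b_v>0$, add $b_v$ along the tree path from $v$ to $1$. For each $v$ with $b_v<0$, add $-b_v$ along the tree path from $1$ to $v$.
- `(S.4)` Clip the integers $\lfloor2^By_i(0)\rfloor$ to $[-2^{2B},2^{2B}]$, and add them along the in-tree. Publish the sum. Each agent sets $y_i$ to this sum divided by $2^B$ times the number of names.

---

As before, the steps have fixed durations. An agent that cannot complete them keeps its current variables.

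**Theorem IV.1.** *Let $\mathcal G$ be a strongly connected digraph, and run Algorithm 2 with private random bits. There is an almost surely finite time $T_0$, which is $O(N\log N)$ in expectation and with probability at least $1-N^{-2}$, such that the following hold.*

`(a) Finite convergence:` *From iteration $T_0$ on, the weights are constant, balanced integers in $[1,\,1+2|\mathcal E|]$.*

`(b) Consensus rate:` *For an absolute constant $c>0$,*
$$|y_i(k)-\bar y(0)|\le2^{-ck}\qquad\text{for all }i\text{ and all }k\ge\max\big\{T_0,\ c^{-1}\log(2+\|\mathbf y(0)\|_\infty)\big\}.$$

### A. Proof of Theorem IV.1

The sum in `(S.4)` is computed modulo $2^{3B}$, least significant bit first. A node at depth $h$ sends bit $t$ of its subtree sum in iteration $n-h+t$ of this step, and stores the carry. Since $n2^{2B}<2^{3B-1}$, the root recovers the signed sum. It publishes the sum as $O(n)$ numbered words. By Lemmas II.2 and II.3, guess $n$ thus takes $O(n\log n)$ iterations.

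Call a guess *good* if $n\ge N$ and the prefixes in `(S.1)` are distinct. Let $T_0$ be the end of the first good guess. A guess $n\ge N$ fails to be good with probability at most $N^2/n^4\le n^{-2}$. This gives the probability bound. The bound on the expectation follows because $\sum_nn^{-2}\cdot n\log n$ converges over the powers of $16$.

**Proof of statement (a).** With unit weights, the in-flow of $v$ exceeds its out-flow by $b_v$. For $v\ne1$, the path added for $v$ cancels this difference and changes it at no other node except $1$. The differences sum to zero, so node $1$ is balanced too. Every weight is at most $1+\sum_v|b_v|\le1+2|\mathcal E|$.

After a good guess, longer prefixes have the same ranks. All later guesses are therefore good, and they produce the same trees and the same weights.

**Proof of statement (b).** The guesses grow geometrically. So, at any iteration $k\ge T_0$, the last completed guess has $B\ge ck$, for an absolute $c>0$. For $k$ as in the statement, this guess is good and $\|\mathbf y(0)\|_\infty\le2^B$, so no value is clipped. The only error comes from rounding, and it is at most $2^{-B}$. ∎

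### B. A lower bound

**Proposition IV.2.** *For every $N\ge5$, there is a strongly connected digraph on $N$ nodes with the following property. For every anonymous simplex algorithm and every $k<\lfloor(N-2)/3\rfloor$, the weights at iteration $k$ are positive and balanced with probability at most $1/3$. This holds even with common and private random bits, unbounded messages, and known $N$.*

*Proof.* Join two nodes $u,v$ by three internally disjoint paths: two from $u$ to $v$, and one from $v$ to $u$. Give each path at least $M=\lfloor(N-2)/3\rfloor$ interior nodes. Let $X_1,X_2,X_3$ be the incoming weights, at iteration $k$, of the $M$th interior nodes of the three paths, with $X_3$ on the return path.

For $k<M$, no information from $u$ or $v$ has reached these nodes. Hence $X_1,X_2,X_3$ are exchangeable. Positive balanced weights are constant along each path and satisfy $X_3=X_1+X_2$, so $X_3$ is strictly the largest. By exchangeability, this has probability at most $1/3$. ∎

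## V. Conclusions

With a common random seed, one-bit simplex broadcasts balance any strongly connected digraph exactly in $O(N^{3/2}\log^5N)$ expected iterations, and every seed gives convergence in polynomial time. With private randomness and almost sure convergence, the optimal worst-case expected time for reaching positive balanced weights lies between $\Omega(N)$ and $O(N\log N)$.

Two questions are not settled here. The first is whether the exponent $3/2$ can be lowered for the forced weights. The second is whether a single deterministic anonymous algorithm can be subquadratic on all digraphs.
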